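# The exact contraction threshold for bounded non-causal random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation $X_t=F((X_{t+s})_{s\in\mathcal B},\varepsilon_t)$ on $\mathbb Z^\kappa$, with i.i.d. innovations and a bounded complete state space. The Lipschitz coefficients of $F$ are random, and those of the nearest neighbours are bounded away from zero. We determine, in every dimension, the laws of the coefficients for which all such equations have a unique solution. The condition is that a Lyapunov exponent $\chi$ satisfies $\chi\le0$ and that the coefficients do not sum to 1 almost surely. It is also necessary and sufficient for all stationary solutions to satisfy an exponential deviation bound. When $\chi<0$ we obtain McDiarmid's inequality up to a constant. For reflection-symmetric laws the criterion is explicit and equivalent to McDiarmid's inequality.

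## 1 Introduction

Learning theory uses deviation inequalities to compare an empirical risk with its mean [Boucheron et al., 2013]. For a causal recursion $X_t=F(X_{t-1},\varepsilon_t)$, it is well known that the map need not contract at every step. If $\lambda$ is its random Lipschitz constant, then $\mathbb E\ln\lambda<0$ gives a unique stationary solution under mild moment conditions [Diaconis and Freedman, 1999]. For irreducible affine recursions, a negative Lyapunov exponent is also necessary [Bougerol and Picard, 1992]. Contraction in mean gives inequalities of McDiarmid type [Dedecker and Fan, 2015].

Bidirectional models lead to non-causal equations, in which each value depends on its neighbours on all sides. Such fields were constructed by [Doukhan and Truquet, 2007]. They were proposed as a framework for bidirectional learning by [Garnier and Langhendries, 2020], who proved a deviation bound with a logarithmic loss. In the non-causal case, both works use deterministic contraction coefficients with sum less than 1. The obstacle to averaging is feedback: a perturbation can return to a site and meet the same coefficient many times.

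This paper determines how much contraction a non-causal equation needs. We assume a bounded state space and random Lipschitz coefficients that are bounded below on nearest neighbours. The answer has three parts.

- Unique solvability of all models with a given coefficient law is equivalent to an exponential deviation bound for all their stationary solutions. Both are decided by one Lyapunov exponent $\chi$, including at the critical value $\chi=0$.
- McDiarmid's inequality holds, with no logarithmic loss, whenever $\chi<0$.
- If opposite directions are statistically alike, expansion with any positive probability breaks the criterion, however small the mean coefficients are. Without expansion, contraction in mean gives McDiarmid's inequality with a constant that depends on neither the dimension nor the neighbourhood.

Section 2 presents the model and Section 3 the results. Section 4 reduces the problem to a scalar equation. Section 5 treats the critical case, which is the main step. Section 6 proves the deviation inequalities. Three proofs are postponed to the appendices.

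## 2 Model

### 2.1 Probabilistic model

We write $|x|$ for the supremum norm on $\mathbb Z^\kappa$. Let $\mathcal B\subset\mathbb Z^\kappa$ be a finite set containing the $2\kappa$ unit vectors, and let $b=\max_{s\in\mathcal B}|s|$. Let $(\mathcal X,d)$ be a non-empty complete separable metric space of diameter at most 1. Let $\xi=(\varepsilon_t)_{t\in\mathbb Z^\kappa}$ be i.i.d. with values in a Polish space $E$.

#### 2.1.1 Functional equation

For a measurable map $F:\mathcal X^{\mathcal B}\times E\to\mathcal X$, we consider

$$X_t=F\big((X_{t+s})_{s\in\mathcal B},\varepsilon_t\big),\qquad t\in\mathbb Z^\kappa. \tag{1}$$

**Random Lipschitz hypothesis (H₁).** There is a measurable $\lambda:E\to[0,\infty)^{\mathcal B}$ such that, for all $x,y,z$,

$$d\big(F(x,z),F(y,z)\big)\le\sum_{s\in\mathcal B}\lambda_s(z)\,d(x_s,y_s).$$

Let $\nu$ be the law of $\lambda(\varepsilon_0)$. A *$\nu$-model* is any choice of $\mathcal X$, $F$ and innovations that satisfies (H₁) with this law. It is *well posed* if, almost surely, (1) has exactly one solution in $\mathcal X^{\mathbb Z^\kappa}$. A *stationary solution* is a random field $X$ that solves (1) almost surely and is jointly stationary with $\xi$.

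**Bidirectionality hypothesis (H₂).** There is $c\in(0,1)$ such that $\lambda_s\ge c$, $\nu$-almost surely, for every unit vector $s$.

We set $\rho_t=\sum_s\lambda_s(\varepsilon_t)$ and $\bar\rho=\mathbb E\rho_0$. We call $\nu$ *conservative* if $\rho_0=1$ almost surely. We call it *symmetric* if $\mathcal B=-\mathcal B$ and $(\lambda_{-s})_s$ also has law $\nu$.

**Remark 1.** The coefficients are upper bounds and may be enlarged. So every model that satisfies (H₁) with deterministic coefficients of sum less than 1 also satisfies (H₂), with a sum still less than 1.

#### 2.1.2 Path weights

Define a random matrix by $\Lambda(t,t+s)=\lambda_s(\varepsilon_t)$ for $s\in\mathcal B$, with all other entries zero. A *path* is a finite sequence $(\pi_0,\dots,\pi_k)$ with increments in $\mathcal B$. Its *weight* is $\prod_{i<k}\Lambda(\pi_i,\pi_{i+1})$. We use two sums of weights.

- $L_k(t)=(\Lambda^k\mathbf 1)(t)$ is the total weight of the paths of length $k$ from $t$. It bounds the Lipschitz constant of the output at $t$ after $k$ iterations of (1).
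- $H(x,y)\in(0,\infty]$ is the total weight of the paths from $x$ that end at their first visit to $y$.

Thus $H(x,x)=1$, and (H₂) gives $H(x,y)\ge c^{\|x-y\|_1}$. For a causal chain, $k^{-1}\ln L_k$ would converge to $\mathbb E\ln\lambda$.

#### 2.1.3 Examples

**Bidirectional network.** Let $X_t=\tanh(\sum_sw_{t,s}X_{t+s}+v_t)$ on $[-1,1]$, with $\varepsilon_t=(w_t,v_t)$ and $d(x,y)=|x-y|/2$. Then (H₁) holds for any $\lambda_s(\varepsilon_t)\ge|w_{t,s}|$.

**Two-sided chain.** Let $\kappa=1$ and $\mathcal B=\{-1,1\}$. The variables $h_t=H(t,t-1)$ form the smallest non-negative solution of

$$h_t=\lambda_{-1}(\varepsilon_t)+\lambda_1(\varepsilon_t)\,h_{t+1}h_t. \tag{2}$$

The variables $H(t,t+1)$ solve the mirror equation, and every $H(0,x)$ is a product of such factors.

### 2.2 Setting for the concentration inequalities

Let $I\subset\mathbb Z^\kappa$ be finite and $f:\mathcal X^I\to\mathbb R$.

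**Lipschitz separability hypothesis (H₃).** There are $a_t\ge0$ such that $|f(x)-f(y)|\le\sum_{t\in I}a_t\,d(x_t,y_t)$.

In the prediction problem of [Garnier and Langhendries, 2020], the cost of a predictor at site $s$ is $\Phi((X_{s+t})_{t\in\bar{\mathcal B}})$. Here $\bar{\mathcal B}$ is a finite window and $\Phi$ is 1-Lipschitz in each argument. The sum of the costs over $n$ sites satisfies (H₃) with $\sum_ta_t^2\le n\,\mathrm{Card}(\bar{\mathcal B})^2$.

## 3 Main results

### 3.1 Statements

**Theorem 1 (Exact criterion).** Assume (H₂). The limit

$$\chi=\lim_{k\to\infty}\frac1k\ln L_k(0)$$

exists almost surely and is a constant in $(-\infty,+\infty]$. The following are equivalent.

- (a) $\chi\le0$ and $\nu$ is not conservative.
- (b) $\mathbb E\ln H(0,x)\le0$ for every $x\in\mathbb Z^\kappa$, and $\nu$ is not conservative.
- (c) Every $\nu$-model is well posed.
- (d) For every $\eta>0$ there is $K=K(\eta,\nu)>0$ such that every stationary solution of every $\nu$-model satisfies
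$$\mathbb P\big(|f(X)-\mathbb Ef(X)|\ge\eta n\big)\le3e^{-Kn}$$
whenever $\mathrm{Card}(I)=n$ and (H₃) holds with all $a_t=1$.

**Theorem 2 (McDiarmid inequality).** Assume (H₁), (H₂), (H₃) and one of the following conditions:

- (i) $\chi<0$;
- (ii) $\rho_0\le1$ almost surely and $\bar\rho<1$.

Then the model is well posed, and there is $\sigma<\infty$, depending only on $\nu$, such that for all $x>0$

$$\mathbb P\big(|f(X)-\mathbb Ef(X)|\ge x\big)\le2\exp\left(-\frac{x^2}{2\sigma^2\sum_ta_t^2}\right). \tag{3}$$

In case (ii) one can take $\sigma^2=(1+\bar\rho)/(1-\bar\rho)^3$.

For example, take $m$ predictors whose costs are as in Section 2.2. By a union bound, with probability at least $1-\delta$, each empirical risk is within $\sigma\,\mathrm{Card}(\bar{\mathcal B})\sqrt{2\ln(2m/\delta)/n}$ of its mean.

The next result shows that occasional expansion requires a preferred direction, which plays the role of time.

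**Corollary 1.** Assume (H₂). If the conditions of Theorem 1 hold, there is a linear form $\ell$ on $\mathbb R^\kappa$ such that

$$\sum_{s\in\mathcal B}\lambda_se^{-\ell(s)}\le1\qquad\nu\text{-almost surely}. \tag{4}$$

If $\nu$ is symmetric, the conditions of Theorem 1 are equivalent to (ii). They are then also equivalent to the validity of (3), for some $\sigma$, for all stationary solutions of all $\nu$-models.

**Remark 2.** The mean $\bar\rho$ does not decide the matter in either direction, as the two-sided chain shows.

First let $\lambda_{-1}=\lambda_1$ equal $0.51$ with probability $10^{-6}$, and $0.01$ otherwise. By Corollary 1, conditions (c) and (d) fail.

Now let $\lambda_{-1}\in[c,M]$ with $\mathbb E\ln\lambda_{-1}<0$, and let $\lambda_1=\eta\in(0,1/(4M)]$. Iterating (2) from zero gives $h_t\le2M$, hence $h_t\le\lambda_{-1}(\varepsilon_t)/(1-2M\eta)$. Likewise $H(0,1)\le2\eta$. For small $\eta$, condition (b) holds, and it still holds after multiplying $\lambda$ by a number slightly above 1. So $\chi<0$, although $\bar\rho$ can be arbitrarily large.

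Theorem 1 also decides survival for branching random walks in a static random environment. Attach i.i.d. offspring laws to the sites of $\mathbb Z^\kappa$. In each generation, every particle at $t$ is independently replaced by children at the sites $t+s$, $s\in\mathcal B$, according to the law attached to $t$. Let $\lambda_s$ be the mean number of children sent to $t+s$.

**Corollary 2.** Assume that these means satisfy (H₂) and are not conservative, and that the offspring numbers have uniformly bounded second moments. For almost every environment, the process started from one particle survives forever with positive probability if and only if $\chi>0$.

**Remark 3.** The criterion concerns the whole class of $\nu$-models, and a particular model may behave better. When $\chi=0$ and $\mathbb P(\rho_0>1)>0$, we prove (d) but do not decide (3). We do not treat unbounded state spaces or laws that violate (H₂).

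### 3.2 Comparison with earlier results

**Non-causal fields.** The contraction hypothesis of [Garnier and Langhendries, 2020] is stated in an $L^m$ norm, for inputs that may depend on the innovation. It has deterministic coefficients with sum less than 1. For models that satisfy (H₁) with such coefficients, Theorem 2 removes their logarithmic factor. Its main content is that the coefficients may be random, all the way to the threshold beyond which (d) fails.

**Causal chains.** For bounded chains that contract in mean, [Dedecker and Fan, 2015] obtain a variance factor of order $(1-\bar\rho)^{-2}$. Theorem 2(ii) loses one power of $1-\bar\rho$ and requires $\rho_0\le1$. Corollary 1 shows that this last requirement cannot be dropped.

**Finitary codings.** [Chazottes et al., 2026] prove Gaussian concentration for fields in which each value is determined by a finite random window of innovations, under moment conditions on that window. Our solutions need not have such windows. We follow them in using Marton's inequality for configuration-dependent influences.

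**Random media.** Condition (4) is the transience condition of [Comets and Popov, 2007], and Lemma 2 is a version of their criterion. Lemma 3 is the shape argument of [Zerner, 1998]. Limits such as $\chi$ are known as quenched free energies [Rassoul-Agha et al., 2013].

Global survival of branching random walks in a static environment was characterised by [Gantert et al., 2010] for nearest-neighbour walks on $\mathbb Z$. For environments that are resampled at each generation, critical extinction was proved by [Garet and Marchand, 2013], following [Bezuidenhout and Grimmett, 1990]. We know of no earlier treatment of the critical case for a static environment with $\kappa\ge2$.

## 4 Non-causal fixed point

Hypothesis (H₂) is in force from now on.

### 4.1 The saturated equation

For $u:\mathbb Z^\kappa\to[0,1]$, let $Tu=\min(1,\Lambda u)$. We call such a $u$ a *subsolution* if $u\le\Lambda u$. The map $T$ is monotone, so $D_k=T^k\mathbf 1$ decreases to a field $D$ with $D=TD$. This field is the largest subsolution, and

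$$D\le D_k\le\min(1,L_k). \tag{5}$$

For adjacent sites $t,t'$ we have $D(t)\ge cD(t')$. By ergodicity, either $D\equiv0$ almost surely, or $D>0$ everywhere almost surely.

Let $\Psi(x)_t=F((x_{t+s})_s,\varepsilon_t)$. By induction, for all configurations $x,y$,

$$d\big(\Psi^k(x)_t,\Psi^k(y)_t\big)\le D_k(t). \tag{6}$$

Fix a constant configuration $o$ and set $X^{[k]}=\Psi^k(o)$. The variables $X_t^{[k]}$ and $D_k(t)$, and the map $x\mapsto\Psi^k(x)_t$, involve only innovations within distance $b(k-1)$ of $t$.

**Lemma 1.** If $D\equiv0$, every $\nu$-model is well posed, and its solution satisfies $d(X_t,X_t^{[k]})\le D_k(t)$. If $D>0$, both (c) and (d) fail.

*Proof.* Suppose $D\equiv0$. By (6), $d(X_t^{[k]},X_t^{[j]})\le D_k(t)$ for $j\ge k$. The iterates therefore converge, and their limit solves (1) by continuity. Uniqueness also follows from (6).

Suppose $D>0$. Take $\mathcal X=[0,1]$, innovations with law $\nu$, and $F(x,z)=\min(1,\sum_sz_sx_s)$. Both $0$ and $D$ are solutions. Choosing between them with an independent fair coin gives a stationary solution with positive mean that vanishes identically with probability $1/2$. This contradicts (d) for $f(x)=\sum_{t\in I}x_t$. ∎

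### 4.2 Amplifying loops

**Lemma 2.** If no linear form satisfies (4), then $D>0$, and $\mathbb E\ln H(0,x)=+\infty$ for some $x$.

The proof is in Appendix A.

When (4) holds, the numbers $p(t,t+s)=\lambda_s(\varepsilon_t)e^{-\ell(s)}$ are the transition probabilities of a killed random walk, which we call the *tilted walk*. The weight of a path from $x$ to $y$ is $e^{\ell(y-x)}$ times its probability. Hence $e^{-\ell(y-x)}H(x,y)$ is the probability that the tilted walk from $x$ visits $y$. With the strong Markov property, this gives

$$\Lambda^k(x,y)\le H(x,y)\le e^{\ell(y-x)},\qquad H(x,z)\ge H(x,y)H(y,z). \tag{7}$$

Condition (4) also gives $\rho_t\le M$ almost surely, for a constant $M\ge1$.

### 4.3 Growth of the weights

Let $\Sigma_n=\sum_{|x|\le n}H(0,x)$.

**Lemma 3.** Suppose $\mathbb E\ln H(0,x)\le0$ for all $x$. Then $n^{-1}\ln\Sigma_n\to0$ almost surely and in $L^1$, and $\limsup_kk^{-1}\ln L_k(0)\le0$ almost surely.

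*Proof.* By Lemma 2, (4) holds. Fix $x\neq0$. By (7), the array $\ln H(mx,nx)$ is superadditive, and $|\ln H(0,nx)|\le Cn$. The ergodic theorem of [Kingman, 1968] gives, almost surely,

$$\lim_n\frac1n\ln H(0,nx)=\sup_n\frac1n\mathbb E\ln H(0,nx)\le0.$$

Fix an integer $N$. For $y\ne0$, put $n=\lceil|y|/N\rceil$ and choose a lattice point $x$ with $|x|\le N$ and $\|y-nx\|_1\le\kappa n$. By (7), $H(0,y)\le c^{-\kappa n}H(0,nx)$. Only finitely many $x$ occur, so

$$\limsup_{|y|\to\infty}\frac{\ln H(0,y)}{|y|}\le\frac{\kappa\ln(1/c)}N.$$

Let $N\to\infty$. Since $0\le\ln\Sigma_n\le Cn$, both convergences follow. Finally $L_k(0)\le\Sigma_{bk}$ by (7). ∎

**Lemma 4.** If $\mathbb E\ln H(0,x)>0$ for some $x$, then $D>0$.

*Proof.* By Lemma 2 we may assume (4). Let $H_N$ count only the paths of length at most $N$. Then $H_N\le M^N$, and

$$H_N(t,y)\le\sum_s\Lambda(t,t+s)H_N(t+s,y)\qquad(t\ne y). \tag{8}$$

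By monotone convergence, $\mathbb E\ln H_N(0,x)>0$ for some $N$. For $j\ge0$ put

$$g_j=H_N(jx,(j+1)x),\qquad\alpha_j=M^{-N}\inf_{i\ge j}\prod_{j\le l<i}g_l.$$

Birkhoff's theorem gives $\alpha_j>0$. Also $\alpha_j=\min(M^{-N},g_j\alpha_{j+1})$.

Define $u(t)=\sup_j\alpha_jH_N(t,jx)$, which lies in $[0,1]$. If $t\ne jx$, the $j$-th term is at most $\Lambda u(t)$ by (8). If $t=jx$, the $j$-th term is $\alpha_j$, which is at most the $(j+1)$-th term. So $u$ is a subsolution, and $D(0)\ge u(0)\ge\alpha_0>0$. ∎

## 5 The critical case

**Proposition 1.** Condition (b) implies $D\equiv0$.

### 5.1 Coefficients that never expand

Suppose $\rho_0\le1$ almost surely and $\bar\rho<1$. Then $\Lambda$ is itself the transition matrix of a killed walk. Let $R$ be the set of sites that this walk visits, including its starting point.

**Lemma 5.** Under the joint law of the innovations and the walk, $\mathbb P(\mathrm{Card}(R)>j)\le\bar\rho^{\,j}$. The walk is killed almost surely, and $D\equiv0$.

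*Proof.* Condition on the trajectory up to its first arrival at a new site. The probability of that trajectory does not involve the innovation at the new site, so the walk survives the next step with probability $\bar\rho$. This proves the bound. By (H₂), the walk cannot stay alive in a finite set forever. Hence $L_k(0)\to0$ almost surely, and (5) concludes. ∎

This proves Proposition 1 when $\rho_0\le1$ almost surely.

### 5.2 Strategy and notation

In Sections 5.2 to 5.4 we assume (b), $\mathbb P(\rho_0>1)>0$ and $D>0$, and we seek a contradiction. By Lemma 2, (4) holds, necessarily with $\ell\ne0$.

We first show that a subsolution survives in a half-space. It loses mass wherever it is truncated at 1. We show that this happens again and again, so the untruncated weights must diverge. A stopping rule then turns divergence into exponential growth, contradicting Lemma 3.

Fix a unit vector $e$ with $\ell(e)>0$, and let $\beta=\max_{s\in\mathcal B}\ell(s)$. We use the following notation.

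- $\mathbb H_n=\{x:\ell(x)\ge n\beta\}$, $\mathbb H=\mathbb H_0$ and $S_n=\mathbb H\setminus\mathbb H_n$.
- $\mathcal F_n$ is the $\sigma$-field generated by $(\varepsilon_t)_{t\in S_n}$.
- For $x\in S_n$, $G_n(x)$ is the total weight of the paths from $0$ to $x$ inside $S_n$.
- For $x\in\mathbb H_n$, $\mu_n(x)$ is the total weight of the paths from $0$ to $x$ whose vertices, except the last, lie in $S_n$.
- $Z_n=\sum_x\mu_n(x)$, so that $Z_0=1$.

The measure $\mu_n$ is $\mathcal F_n$-measurable and supported in $\mathbb H_n\setminus\mathbb H_{n+1}$. Comparison with the tilted walk gives $Z_n\le e^{(n+1)\beta}$. Extending paths by steps $e$ gives

$$Z_{n+1}\ge c_1Z_n,\qquad c_1=c^{\lceil\beta/\ell(e)\rceil}. \tag{9}$$

From any point of $S_n$, the tilted walk leaves $S_n$ by a bounded number of steps $e$, with probability bounded below. So there is a deterministic $C_n$ such that

$$\text{the paths of length }k\text{ from }0\text{ inside }S_n\text{ have total weight at most }C_ne^{-k/C_n}. \tag{10}$$

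For $n\ge1$ and every bounded $u$ that vanishes outside $\mathbb H$, we have

$$\sum_x\mu_n(x)u(x)=u(0)+\sum_{x\in S_n}G_n(x)\,(\Lambda u-u)(x). \tag{11}$$

Indeed, let $G_{n,k}$ and $\mu_{n,k}$ be the contributions of the paths of length $k$. Then $\langle G_{n,k},\Lambda u\rangle=\langle G_{n,k+1},u\rangle+\langle\mu_{n,k+1},u\rangle$. Summing over $k$, which (10) permits, gives (11).

Let $V$ be the largest subsolution that vanishes outside $\mathbb H$. It is the decreasing limit of the iterates of $u\mapsto\mathbf 1_{\mathbb H}Tu$ started from $\mathbf 1_{\mathbb H}$. It depends only on the innovations in $\mathbb H$, and $\Lambda V-V=(\Lambda V-1)_+$ on $\mathbb H$. By (11),

$$Z_n\ge\sum_x\mu_n(x)V(x)=V(0)+\sum_{x\in S_n}G_n(x)\,(\Lambda V(x)-1)_+. \tag{12}$$

Define $V^x$ in the same way for the half-space $x+\mathbb H$. For $x\in\mathbb H_n$, we have $V^x\le V$, and the innovations in $x+\mathbb H$ are independent of $\mathcal F_n$.

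### 5.3 Divergence in a half-space

**Lemma 6.** $\mathbb EV(0)>0$.

*Proof.* Condition (4) says that $\Lambda e^{-\ell}\le e^{-\ell}$. Hence $(D-e^{-\ell})_+$ is a subsolution. It vanishes outside $\mathbb H$, so it is at most $V$. By stationarity, it is positive at $je$ with probability $\mathbb P(D(0)>e^{-j\ell(e)})$, which is non-zero for large $j$. Finally $V(0)\ge c^jV(je)$. ∎

**Lemma 7.** There is $y\in\mathbb H$ with $\mathbb P(\Lambda V(y)>1)>0$.

*Proof.* Suppose not. Then (12) gives $\sum_x\mu_n(x)V^x(x)\le V(0)\le1$. Conditioning on $\mathcal F_n$, we get

$$Z_n\le1/\mathbb EV(0)\quad\text{almost surely, for every }n. \tag{13}$$

Choose $\delta\in(0,1)$ with $\mathbb P(\rho_0\ge e^{\delta\beta})>0$. Put $u=(e^{-\delta\ell}-e^{-\ell})_+$, which takes values in $[0,1]$ and vanishes outside $\mathbb H$. It has three properties.

- At a site with $\rho_t\ge e^{\delta\beta}$, we have $\Lambda e^{-\delta\ell}\ge e^{-\delta\ell}$, and hence $\Lambda u\ge u$.
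- At the origin, $\Lambda u-u\ge cu(e)>0$.
- At every site, $\Lambda u-u\ge-1$.

Fix $n$. With positive probability, $\rho_t\ge e^{\delta\beta}$ for all $|t|\le bk$. On this event, (10) and (11) give

$$e^{-\delta n\beta}Z_n\ge\sum_x\mu_n(x)u(x)\ge cu(e)-\sum_{i>k}C_ne^{-i/C_n}.$$

For large $k$ the right side exceeds $cu(e)/2$. For large $n$ this contradicts (13). ∎

**Lemma 8.** Almost surely, $Z_n\to\infty$ on the event $\{V(0)>0\}$.

*Proof.* With $y$ from Lemma 7, put

$$g^x=\min\big(1,(\Lambda V^x(x+y)-1)_+\big),\qquad\zeta_n=\frac1{Z_n}\sum_x\mu_n(x)g^x\in[0,1].$$

The variable $g^x$ depends only on the innovations in $x+\mathbb H$. So $\mathbb E[\zeta_n\mid\mathcal F_n]=q$, where $q=\mathbb Eg^0>0$.

The event $A=\{\zeta_n\to0\}$ is measurable with respect to $\bigvee_n\mathcal F_n$. By martingale convergence,

$$\mathbb E[\zeta_n\mathbf 1_A]=\mathbb E\big[\zeta_n\,\mathbb P(A\mid\mathcal F_n)\big]+o(1)=q\,\mathbb P(A)+o(1).$$

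The left side tends to 0. Thus $\mathbb P(A)=0$, and $\sum_n\zeta_n=\infty$ almost surely.

Join $0$ to $y$ by $\|y\|_1$ unit steps, taking first those that do not decrease $\ell$. This path stays in $\mathbb H$. Appending its translate to the paths counted by $\mu_n(x)$ gives

$$G_m(x+y)\ge c^{\|y\|_1}\mu_n(x)\qquad\text{for }m>n+\|y\|_1\text{ and }x\in\mathbb H_n\setminus\mathbb H_{n+1}.$$

The measures $\mu_n$ have disjoint supports, $V\ge V^x$, and $Z_n\ge V(0)$. So (12) yields

$$Z_m\ge c^{\|y\|_1}\sum_{n<m-\|y\|_1}Z_n\zeta_n\ge c^{\|y\|_1}V(0)\sum_{n<m-\|y\|_1}\zeta_n.$$

This tends to infinity when $V(0)>0$. ∎

### 5.4 Proof of Proposition 1

*A stopping rule with positive logarithmic gain.* By Lemma 6 there are $a\in(0,1)$ and $q_1>0$ with $\mathbb P(V(0)\ge a)\ge2q_1$. Choose $K>1$ with $q_1\ln K+\ln(c_1a)>0$. By Lemma 8 there is $n_0\ge1$ such that

$$\mathbb P\big(V(0)\ge a,\ Z_{n_0}\ge K\big)\ge q_1.$$

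Let $\tau=n_0\wedge\inf\{n\ge1:Z_n<a\}$. By (9), $Z_\tau\ge c_1a$ always. By (12), $\tau=n_0$ whenever $V(0)\ge a$. Therefore

$$\mathbb E\ln Z_\tau\ge q_1\ln K+\ln(c_1a)>0.$$

Let $\Pi$ be the set of paths counted by $\mu_\tau$ that have length at most $N$. Let $\mu'(x)$ be their weight at the endpoint $x$, and let $Z'$ be their total weight. For large $N$, the straight path in direction $e$ bounds $Z'$ below by a positive constant. By monotone convergence we can fix $N$ with $\gamma:=\mathbb E\ln Z'>0$.

*Restarting.* Let $\Pi^x$ be the same construction started at $x$, in the half-space $x+\mathbb H$. Define $W_0\equiv1$ and

$$W_k(x)=\sum_{\pi\in\Pi^x}\mathrm{weight}(\pi)\,W_{k-1}(\mathrm{end}(\pi)).$$

By induction, $W_k(x)$ depends only on the innovations in $x+\mathbb H$ and has the law of $W_k(0)$. For each $k$, it lies between two positive constants.

By concavity of the logarithm, as in the superadditivity argument for directed polymers [Comets et al., 2003],

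$$\ln W_k(0)\ge\ln Z'+\sum_x\frac{\mu'(x)}{Z'}\ln W_{k-1}(x).$$

The event $\{\tau=n\}$ belongs to $\mathcal F_n$. On it, $\mu'$ is $\mathcal F_n$-measurable and supported in $\mathbb H_n$, where each $W_{k-1}(x)$ is independent of $\mathcal F_n$. Taking expectations gives $\mathbb E\ln W_k(0)\ge\gamma+\mathbb E\ln W_{k-1}(0)$. Hence $\mathbb E\ln W_k(0)\ge k\gamma$.

*Conclusion.* The variable $W_k(0)$ is a sum over concatenations of $k$ paths. No path of $\Pi^x$ is a proper initial segment of another, so a concatenation determines its pieces. Each piece ends at a value of $\ell$ strictly above all earlier ones, so a concatenation visits its endpoint only once. Its length is at most $Nk$.

It follows that $W_k(0)\le\Sigma_{bNk}$, and so $\mathbb E\ln\Sigma_{bNk}\ge k\gamma$. This contradicts Lemma 3. ∎

### 5.5 The exponent, and the equivalence of (a), (b) and (c)

If $\nu$ is conservative, then $D\equiv1$. With Lemma 4 and Proposition 1, this shows that (b) is equivalent to $D\equiv0$. By Lemma 1, (b) is therefore equivalent to (c), and (d) implies both.

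For $r>0$, let $H^{(r)}$ and $D^{(r)}$ correspond to the coefficients $r\lambda$, which still satisfy (H₂). Let $\mathcal R$ be the set of $r$ such that $\mathbb E\ln H^{(r)}(0,x)\le0$ for all $x$. It is bounded by $1/c$. By monotone convergence, $\mathcal R=(0,r_*]$ for some $r_*\ge0$.

If $r\in\mathcal R$, Lemma 3 gives $\limsup_kk^{-1}\ln L_k(0)\le-\ln r$. If $r\notin\mathcal R$, Lemma 4 and (5) give $r^kL_k(0)\ge D^{(r)}(0)>0$, so $\liminf_kk^{-1}\ln L_k(0)\ge-\ln r$.

Thus $\chi$ exists and equals $-\ln r_*$. In particular $\chi\le0$ if and only if $1\in\mathcal R$, so (a) is equivalent to (b).

## 6 Deviation inequalities

### 6.1 End of the proof of Theorem 1

It remains to derive (d) from $D\equiv0$. Choose $k$ with $\mathbb ED_k(0)\le\eta/4$. Put $Y=f(X^{[k]})$ and $U=\sum_{t\in I}D_k(t)$. Lemma 1 gives $|f(X)-Y|\le U$, so

$$|f(X)-\mathbb Ef(X)|\le|Y-\mathbb EY|+(U-\mathbb EU)+\eta n/2.$$

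Changing $\varepsilon_s$ changes $Y$ and $U$ by at most $\mathrm{Card}\{t\in I:|t-s|\le bk\}$. The squares of these numbers sum to at most $n(2bk+1)^{2\kappa}$. The inequality of [McDiarmid, 1989], applied to $Y$ and $U$ at level $\eta n/4$, gives (d) with $K=\eta^2/(8(2bk+1)^{2\kappa})$. ∎

### 6.2 Proof of Theorem 2

We use the following consequence of the transportation inequality of [Marton, 1996]. It is Theorem 8.6 of [Boucheron et al., 2013], applied to $g$ and $-g$.

**Marton's inequality.** Let $g$ be a bounded measurable function of finitely many independent variables $\xi=(\varepsilon_s)$. Suppose that there are measurable $c_s\ge0$ with

$$|g(\xi)-g(\xi')|\le\sum_sc_s(\xi)\mathbf 1_{\varepsilon_s\ne\varepsilon'_s}\quad\text{for all }\xi,\xi'.$$

Then $\ln\mathbb Ee^{z(g-\mathbb Eg)}\le\frac{z^2}2\sum_s\mathbb Ec_s^2$ for all real $z$.

We apply it to $g=f(X^{[j]})$ and show that $\sum_s\mathbb Ec_s^2\le\sigma^2\sum_ta_t^2$, uniformly in $j$. Letting $j\to\infty$ and using the Chernoff bound then gives (3).

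**Case (i).** A conservative law has $\chi=0$, so Theorem 1 shows that the model is well posed. We need the following estimate, which is proved in Appendix B.

**Lemma 9 (Approximation).** If $\chi<0$, there is $C<\infty$ such that $\mathbb ED_k(0)\le Ce^{-k/C}$ for all $k$.

Put $k(x)=\lceil|x|/b\rceil$. Let $s$ be a site nearest to $t$ at which $\xi$ and $\xi'$ differ, and let $k=k(s-t)$. The map $x\mapsto\Psi^k(x)_t$ is the same for both fields. If $k>j$, the two values of $X_t^{[j]}$ coincide. Otherwise, by (6), they are within distance $D_k(t)$, computed from $\xi$. We may therefore take

$$c_s=\sum_{t:\,k(s-t)\le j}a_tD_{k(s-t)}(t).$$

The inequalities of Minkowski and Young give the required bound with $\sigma=\sum_x\|D_{k(x)}(0)\|_{L^2}$. This is finite by Lemma 9, because $D_k\le1$.

**Case (ii).** Lemmas 1 and 5 show that the model is well posed. We discard a null subset of $E$, so that $\rho_t\le1$ always.

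Let $P_t$ be the law, given $\xi$, of the killed walk of Section 5.1 started at $t$. Let $\Delta$ be the set where $\xi$ and $\xi'$ differ. By (H₁) and induction on $j$,

$$d\big(X_t^{[j]}(\xi),X_t^{[j]}(\xi')\big)\le P_t(\text{the walk visits }\Delta\text{ before time }j).$$

So we may take $c_s=\sum_ta_tP_t(\text{the walk visits }s\text{ before time }j)$. Put

$$J(t,t')=\mathbb E\sum_sP_t(s\in R)P_{t'}(s\in R).$$

This kernel is symmetric and translation invariant. Hence

$$\sum_s\mathbb Ec_s^2\le\sum_{t,t'}a_ta_{t'}J(t,t')\le\Big(\sum_ta_t^2\Big)\sum_{t'}J(0,t').$$

Decomposing according to the range $A$ of the first walk, which is finite, we get

$$J(0,t')\le\sum_A\mathrm{Card}(A)\,\mathbb E\big[P_0(R=A)\,P_{t'}(R\cap A\ne\emptyset)\big].$$

The first probability depends only on the innovations in $A$. The second depends only on those outside $A$. They are therefore independent.

Let $Q=\mathrm{Card}(R)$ under the joint law. A union bound and translation invariance give $\sum_{t'}\mathbb EP_{t'}(R\cap A\ne\emptyset)\le\mathrm{Card}(A)\,\mathbb EQ$. By Lemma 5,

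$$\sum_{t'}J(0,t')\le\mathbb E[Q^2]\,\mathbb E[Q]\le\frac{1+\bar\rho}{(1-\bar\rho)^2}\cdot\frac1{1-\bar\rho}.$$

This is the stated value of $\sigma^2$. ∎

### 6.3 Proof of Corollary 1

Condition (4) follows from Lemma 2. If $\nu$ is symmetric, it holds for both $\ell$ and $-\ell$. Then $\sum_s\lambda_s\le\sum_s\lambda_s\cosh\ell(s)\le1$ almost surely. Since $\nu$ is not conservative, (ii) holds. Finally, (ii) implies (3) by Theorem 2, and (3) implies (d). ∎

## References

[Bezuidenhout and Grimmett, 1990] Bezuidenhout, C. and Grimmett, G. The critical contact process dies out. *Annals of Probability*, 18:1462–1482.

[Boucheron et al., 2013] Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press.

[Bougerol and Picard, 1992] Bougerol, P. and Picard, N. Strict stationarity of generalized autoregressive processes. *Annals of Probability*, 20:1714–1730.

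[Chazottes et al., 2026] Chazottes, J.-R., Gallo, S., and Takahashi, D. Finitary coding and Gaussian concentration for random fields. arXiv:2602.14618.

[Comets and Popov, 2007] Comets, F. and Popov, S. On multidimensional branching random walks in random environment. *Annals of Probability*, 35:68–114.

[Comets et al., 2003] Comets, F., Shiga, T., and Yoshida, N. Directed polymers in a random environment: path localization and strong disorder. *Bernoulli*, 9:705–723.

[Dedecker and Fan, 2015] Dedecker, J. and Fan, X. Deviation inequalities for separately Lipschitz functionals of iterated random functions. *Stochastic Processes and their Applications*, 125:60–90.

[Diaconis and Freedman, 1999] Diaconis, P. and Freedman, D. Iterated random functions. *SIAM Review*, 41:45–76.

[Doukhan and Truquet, 2007] Doukhan, P. and Truquet, L. A fixed point approach to model random fields. *Alea*, 3:111–132.

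[Gantert et al., 2010] Gantert, N., Müller, S., Popov, S., and Vachkovskaia, M. Survival of branching random walks in random environment. *Journal of Theoretical Probability*, 23:1002–1014.

[Garet and Marchand, 2013] Garet, O. and Marchand, R. The critical branching random walk in a random environment dies out. *Electronic Communications in Probability*, 18.

[Garnier and Langhendries, 2020] Garnier, R. and Langhendries, R. Deviation bound for non-causal machine learning. arXiv:2009.08905. Later version: Concentration inequalities for non-causal random fields.

[Kesten, 1986] Kesten, H. Aspects of first passage percolation. *Lecture Notes in Mathematics*, 1180:125–264.

[Kingman, 1968] Kingman, J. F. C. The ergodic theory of subadditive stochastic processes. *Journal of the Royal Statistical Society B*, 30:499–510.

[Marton, 1996] Marton, K. A measure concentration inequality for contracting Markov chains. *Geometric and Functional Analysis*, 6:556–571.

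[McDiarmid, 1989] McDiarmid, C. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press.

[Rassoul-Agha et al., 2013] Rassoul-Agha, F., Seppäläinen, T., and Yilmaz, A. Quenched free energy and large deviations for random walks in random potentials. *Communications on Pure and Applied Mathematics*, 66:202–244.

[Zerner, 1998] Zerner, M. Lyapounov exponents and quenched large deviations for multidimensional random walk in random environment. *Annals of Probability*, 26:1446–1476.

## A Proof of Lemma 2

For $\lambda$ in the support of $\nu$, put $\phi_\lambda(\theta)=\sum_s\lambda_se^{\theta\cdot s}$. By (H₂), this convex function tends to infinity with $|\theta|$. By assumption, the compact sets $\{\phi_\lambda\le1\}$ have empty intersection. So finitely many of them, given by $\lambda^1,\dots,\lambda^n$, already have empty intersection.

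The function $\max_i\phi_{\lambda^i}$ therefore attains a minimum $m>1$, at some $\theta$. At that point, zero is a convex combination of the gradients of the functions that attain the maximum. The corresponding combination $\bar\lambda$ of the $\lambda^i$ satisfies $\phi_{\bar\lambda}(\theta)=m$ and $\nabla\phi_{\bar\lambda}(\theta)=0$. Hence $q_s=\bar\lambda_se^{\theta\cdot s}/m$ is a centred probability on $\mathcal B$ that charges every unit vector.

Fix $m'\in(1,m)$ and let $v(t)=(N^2-\|t\|_2^2)_+$. We claim that, for large $N$,

$$\sum_sq_sv(t+s)\ge v(t)/m'\qquad\text{whenever }v(t)>0.$$

Since $q$ is centred, the left side is at least $v(t)-\sum_sq_s\|s\|_2^2$. This proves the claim when $v(t)\ge C$, for a constant $C$ independent of $N$. If $0<v(t)<C$, a unit step that reduces the largest coordinate of $t$ in absolute value increases $v$ by $2|t|-1\ge2\sqrt{(N^2-C)/\kappa}-1$. For large $N$, this term alone makes the left side exceed $C$.

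Let $u$ be a positive multiple of $v(t)e^{\theta\cdot t}$ with $u\le1$, and let $U$ be its finite support. For $t\in U$ we have $\sum_s\bar\lambda_su(t+s)\ge(m/m')u(t)$. The same inequality then holds for one of the $\lambda^i$, say $\lambda^{i(t)}$.

Fix $m''\in(1,m/m')$. With positive probability, $\lambda(\varepsilon_t)$ is so close to $\lambda^{i(t)}$ for all $t\in U$ that $\Lambda u\ge m''u$. On this event $u$ is a non-zero subsolution, so $D>0$.

On the same event, the paths of length $k$ from $0$ inside $U$ have total weight at least $(m'')^ku(0)$. Fix $x\notin U$ and extend each of them to $x$ by a shortest sequence of unit steps. This multiplies the weights by a factor bounded below independently of $k$. Letting $k\to\infty$ gives $H(0,x)=\infty$ with positive probability. ∎

## B Proof of Lemma 9

We use coarse-graining, as in first passage percolation [Kesten, 1986], with an extra step to control returns to the same region.

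Put $\alpha=-\chi>0$. By Section 5.5, $e^\alpha\in\mathcal R$. By Lemma 2, the coefficients $e^\alpha\lambda$ satisfy (4) for some $\ell$. So there are constants $M\ge1$ and $A_0\ge0$ such that $\rho_t\le M$ and, for all $k,N,y$,

$$\sum_{y':\,|y'-y|\le N}\Lambda^k(y,y')\le e^{A_0N-\alpha k}. \tag{14}$$

Set $A=A_0+\ln M+\alpha$ and $\eta=\alpha/(8A)$.

*Good cubes.* Partition $\mathbb Z^\kappa$ into a grid of cubes of side $N$. Call a cube *good* if $L_N(y)\le e^{-\alpha N/2}$ at all its sites, and *bad* otherwise. Let $p_N$ be the probability that a cube is bad. We claim that $p_N\to0$.

Indeed, a cube contains a net, of size bounded independently of $N$, such that every site $y$ has a net point $z$ with $j:=\|y-z\|_1\le\alpha N/(4\ln(1/c))$. By the definition of $\chi$, with probability tending to 1, every net point satisfies $L_k(z)\le e^{-3\alpha k/4}$ for all $k\ge N$. In that case $L_N(y)\le c^{-j}L_{N+j}(z)\le e^{-\alpha N/2}$.

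*Few bad cubes.* The *skeleton* of a path of length $mN$ from $0$ is $y_i=\pi_{iN}$, $0\le i\le m$. Put $J=(2b+1)^\kappa$. There are at most $J^m$ possible sequences of cubes containing $y_0,\dots,y_{m-1}$.

The state of a cube depends only on the innovations within distance $bN$ of it. Sorting the indices of the cubes modulo $2b+1$ shows that any $n$ distinct cubes include at least $n/J$ with mutually independent states.

Let $\Omega_m$ be the event that none of the possible sequences contains more than $\eta m$ distinct bad cubes. Then

$$\mathbb P(\Omega_m^c)\le(2J)^mp_N^{\eta m/J}.$$

Fix $N$ so large that this is at most $e^{-m}$ and that $4\le e^{\alpha N/8}$.

*Summing the weights.* To each skeleton we associate disjoint intervals of $\{0,\dots,m-1\}$. The first begins at the first index whose site lies in a bad cube, and ends at the last index whose site lies in that same cube. We repeat this on the later indices. Different intervals use different cubes, so on $\Omega_m$ there are at most $\eta m$ intervals. There are at most $4^m$ systems of disjoint intervals.

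Fix one system and sum the weights over the skeletons, starting from the last site. A step from an index outside the intervals starts in a good cube, and contributes at most $e^{-\alpha N/2}$. By (14), the steps from $y_i$ to $y_{j+1}$, for an interval $[i,j]$, contribute at most

$$e^{A_0N-\alpha(j-i)N}M^N\le e^{AN}e^{-\alpha(j-i+1)N/2}.$$

Therefore, on $\Omega_m$,

$$L_{mN}(0)\le4^me^{A\eta mN}e^{-\alpha mN/2}\le e^{-\alpha mN/4}.$$

For general $k$, take $m=\lfloor k/N\rfloor$, so that $D_k\le D_{mN}$. By (5), $\mathbb ED_k(0)\le e^{-m}+e^{-\alpha mN/4}$. ∎

## C Proof of Corollary 2

Fix the environment. Let $(N_s)_{s\in\mathcal B}$ be the offspring numbers of a particle at $t$, and let $E_t$ be the corresponding expectation. For $u:\mathbb Z^\kappa\to[0,1]$ define

$$\Gamma u(t)=1-E_t\prod_s(1-u(t+s))^{N_s}.$$

This map is monotone, and the survival probability from $t$ is $\lim_k\Gamma^k\mathbf 1(t)$. The Bonferroni inequalities and the second moment bound give a constant $C$ with

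$$\Lambda u(t)-C\max_su(t+s)^2\le\Gamma u(t)\le Tu(t).$$

If $\chi\le0$, the survival probability is therefore at most $D$, which vanishes by Section 5.5.

If $\chi>0$, choose $r\in(r_*,1)$, so that $D^{(r)}>0$. Put $u=\eta D^{(r)}$ with $\eta\in(0,1)$. Then $\Lambda u\ge u/r$, and $u(t+s)\le(rc)^{-\kappa b}u(t)$ for $s\in\mathcal B$. Hence

$$\Gamma u\ge\big(r^{-1}-C(rc)^{-2\kappa b}\eta\big)u\ge u$$

for small $\eta$. The survival probability is then at least $u>0$. ∎
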